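\documentclass[oribibl]{llncs}

\usepackage{latexsym,amsmath,amssymb}

\newcommand{\boxtheorem}{\hfill\ensuremath{\Box}}
\newcommand{\IC}{\mathit{IC}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\PNPlog}{P^{\mathit{NP}(\log(n))}}
\newcommand{\defproof}[2]{\noindent\textbf{Proof of #1:} #2 \boxtheorem\par\medskip}

\title{Complexity of Consistent Query Answering under Denial Constraints
and Cardinality-Based Repairs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Under the cardinality-based repair semantics, Consistent Query Answering
(CQA) asks whether a query holds in all the consistent databases that
differ from a given one by as few tuples as possible. Lopatenko and
Bertossi showed that, for denial constraints and ground atomic queries,
this problem is $\PNPlog$-complete in data complexity. We give a short
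proof of their theorem. It starts from the definition of the class and
uses no earlier result except the $\NP$-completeness of satisfiability.
All the calls that an oracle machine could make are written into one list
of clauses, and this list, stored as a table, is the inconsistent
database. The lower bound is obtained for one fixed ground atom and two
fixed functional dependencies on a ternary relation. The upper bound holds
for every fixed first-order query and fixed set of denial constraints.
\end{abstract}

\section{Introduction}

A database that violates its integrity constraints (ICs) may still contain
much reliable information. Consistent Query Answering (CQA)
\cite{abc-1999} extracts it by considering the {\em repairs} of the
database, i.e. the consistent instances closest to it, and keeping the
answers on which they all agree. If closeness is measured by the number of
inserted or deleted tuples, one obtains the cardinality-based repairs, or
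{\em C-repairs}.

\begin{example}\label{ex:reps}
Let $R(A,B,C)$ be subject to the functional dependencies $A \rightarrow B$
and $B \rightarrow C$. In $D = \{R(1,y,1), R(2,y,0), R(3,y,0)\}$, the first
tuple conflicts with each of the other two. Deleting it is the cheapest way
to restore consistency, so the only C-repair is $\{R(2,y,0), R(3,y,0)\}$.
\boxtheorem
\end{example}
The main result of Lopatenko and Bertossi on this semantics
\cite[Theorem 1]{lb-2006} is that CQA for denial constraints and ground
atomic queries is $\PNPlog$-complete in data complexity. With repairs that
are minimal under set inclusion, the same problem takes polynomial time
\cite{cm-2005}. In this paper we give a simpler proof of the completeness
theorem. It rests on the fact that a C-repair can be made to report
whether a formula is satisfiable.

\begin{example}\label{ex:test} (example \ref{ex:reps} continued)
Read $R(i,v,b)$ as ``giving variable $v$ the value $b$ satisfies clause
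$i$''. Then $D$ stores the clauses $y$, $\neg y$, $\neg y$, and its C-repair
sets $y$ to $0$. Now insert $R(2,v,1)$ and $R(3,v,1)$, so that the clauses
become $y$, $\neg y \lor v$, $\neg y \lor v$. The only C-repair is now
$\{R(1,y,1), R(2,v,1), R(3,v,1)\}$, which sets $y$ to $1$. In both cases,
$y$ tells us whether the rest of the repeated clause (first empty, then
$v$) can be satisfied. \boxtheorem
\end{example}
The hardness proof in \cite{lb-2006} starts from Krentel's theorem
\cite{krentel} that it is $\PNPlog$-complete to decide whether a given
number divides the maximum clique size of a graph. A block graph, analyzed
in five cases, tests for one particular size. Blocks for all the multiples
of the number are then joined through an extra vertex, and the resulting
graph is encoded as a padded database.

Closely related graph problems have been treated in other ways. Membership
in a minimum vertex cover is shown to be hard in \cite{hsv-2005}, starting
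from the problem of comparing two vertex cover numbers. The existence of a
vertex common to all maximum cliques is shown to be hard in
\cite[Theorem 15]{nrw-2026}, starting from a parity problem of the kind
studied by Wagner \cite{wagner}. Like \cite{lb-2006}, these proofs need a
problem already known to be $\PNPlog$-hard. Creignou, Pichler and Woltran
\cite[Sections 3 and 4]{cpw-2018} give a full derivation from oracle
machines to membership in a maximum independent set. They follow Krentel
in characterizing the correct oracle answers as a lexicographic maximum,
simulate that order with geometrically growing numbers of copies of
variables, and pass through three intermediate problems. C-repairs have
also been studied for ontologies \cite{bbg-2014,lmv-2019}.

The proof in Section \ref{sec:main} needs no previously known
$\PNPlog$-hard problem, no lexicographic, parity or comparison argument,
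and no graph construction. We apply the test of Example \ref{ex:test} to
every call the machine could make, including those that follow wrong
answers. The tests share no variables, so each of them gives the right
answer on its own, and no call needs priority over another. One further
clause for each possible run reads off the verdict of the machine.

The individual ingredients are known. Listing all the possible calls is the
easy half of the equivalence between logarithmically many adaptive calls
and polynomially many parallel calls \cite{hemachandra,bh-1991}. Switching
a formula off at a small cost is a common device in maximum
satisfiability, and is used for $\PNPlog$ and its higher analogues in,
e.g., \cite{mrt-2024}. The connection of the class with maximum
satisfiability goes back to \cite{krentel,kadin}. Our table of clauses is
that of Livshits and Kimelfeld \cite[Lemma 8]{lk-2017} (see also
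\cite{gvs-2014}), a relational form of Karp's reduction from
satisfiability to clique \cite{karp}. The contribution of this paper is to
combine these ideas into one direct reduction. Complete proofs are in the
Appendix.

\section{Preliminaries}

A database instance $D$ is a finite set of ground atoms, or {\em tuples},
over a fixed relational schema and an infinite domain. Queries are
first-order formulas, evaluated over the active domain. As usual, built-in
comparisons are decidable in polynomial time, and hence so is the truth of
a fixed query in a given instance.

\begin{definition} \em
A \emph{denial constraint} is a sentence
$\forall \bar{x} \neg (P_1 \land \cdots \land P_r \land \gamma)$, with
database atoms $P_1, \ldots, P_r$ and a possibly empty conjunction
$\gamma$ of comparisons. \boxtheorem
\end{definition}
Functional dependencies (FDs) are a special case. For example,
$A \rightarrow B$ on $R(A,B,C)$ is the universal closure of
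$\neg(R(a,b,c) \land R(a,b',c') \land b \neq b')$. Throughout, $\IC$ is a
finite, satisfiable set of denial constraints, and an instance is
{\em consistent} if it satisfies $\IC$.

\begin{definition} \em
(a) A \emph{C-repair} of $D$ is a consistent instance $D'$ that minimizes
$|(D \smallsetminus D') \cup (D' \smallsetminus D)|$.
(b) For a query $Q(\bar{x})$, \emph{CQA} is the problem of deciding, given
$D$ and constants $\bar{t}$, whether $Q[\bar{t}]$ holds in every C-repair
of $D$. If $Q$ is a sentence, e.g. a ground atom, $\bar{t}$ is omitted.
\boxtheorem
\end{definition}
Subsets of consistent instances are consistent. In particular, if $D'$ is
consistent, so is $D' \cap D$, which is strictly closer to $D$ unless
$D' \subseteq D$. Thus {\em the C-repairs of $D$ are its consistent subsets
of maximum cardinality}.

The class $\PNPlog$ consists of the languages decided by a deterministic
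polynomial time machine with $O(\log n)$ calls to an $\NP$ oracle. We
consider data complexity, so completeness of CQA means membership for every
fixed $\IC$ and $Q$, and hardness for some fixed $\IC$ and $Q$. Reductions
are polynomial time and many-one. The one result we use without proof is
that satisfiability of formulas in conjunctive normal form (CNF) is
$\NP$-complete \cite{cook,karp}.

A CNF formula is treated as a list of clauses in which repetitions are
allowed. The {\em cost} of a truth assignment is the number of clauses it
falsifies, counted with repetitions. An assignment of minimum cost is
{\em optimal}.

\section{Complexity of CQA for C-Repairs}\label{sec:main}

The upper bound is the usual binary search for the size of the C-repairs,
followed by one call that asks for a counterexample of that size.

\begin{proposition}\label{prop:memb} \em
For every fixed set of denial constraints and fixed first-order query, CQA
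under the C-repair semantics is in $\PNPlog$. \boxtheorem
\end{proposition}
For the lower bound, we first state the test of Example \ref{ex:test} in
general. Given a CNF formula $\varphi$ and a variable $y$ that does not
occur in it, let $T(\varphi,y)$ consist of
\[
\mbox{one copy of the clause } y, \quad \mbox{and} \quad
\mbox{two copies of } \neg y \lor c \mbox{ for each clause } c
\mbox{ of } \varphi .
\]

\begin{lemma}\label{lem:test} \em
In every optimal assignment for $T(\varphi,y)$, the variable $y$ is true iff
$\varphi$ is satisfiable. \boxtheorem
\end{lemma}
Now fix a language $L \in \PNPlog$ and a machine that decides it. By
$\NP$-completeness, we may assume that each call asks whether a CNF formula
is satisfiable. We also make the machine reject whenever it is about to
exceed its bound on time or on calls, so that both bounds hold whatever
answers it receives.

On input $w$, following both answers to every call produces a binary tree.
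Each inner node $p$ carries a formula $\varphi_p$, and each leaf carries a
verdict, $1$ (accept) or $0$ (reject). Rename variables so that no two of
the $\varphi_p$ share any. Take a new variable $y_p$ for each inner node
$p$, and one more new variable $z$. The formula $F_w$ consists of:
\begin{itemize}
\item[(a)] For each inner node $p$, the clauses of $T(\varphi_p,y_p)$.
\item[(b)] For each leaf, the {\em leaf clause}
$\ell_1 \land \cdots \land \ell_k \rightarrow \ell$, that is,
$\neg \ell_1 \lor \cdots \lor \neg \ell_k \lor \ell$. The literals
$\ell_1, \ldots, \ell_k$ describe the path to the leaf, with $y_p$ for the
answer {\em yes} at $p$ and $\neg y_p$ for the answer {\em no}. The literal
$\ell$ is $z$ if the leaf accepts, and $\neg z$ if it rejects.
\end{itemize}

\begin{lemma}\label{lem:machine} \em
$F_w$ can be computed from $w$ in polynomial time. In every optimal
assignment for $F_w$, the variable $z$ is true iff $w \in L$. \boxtheorem
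\end{lemma}
It remains to store the formula in a table. We use the relation $R(A,B,C)$
and the FDs $\IC_0 = \{A \rightarrow B,\ B \rightarrow C\}$ of Example
\ref{ex:reps}. Given a CNF formula $F$ with clauses $c_1, \ldots, c_m$ and a
distinguished variable $z$, put $c_0 := z \lor \neg z$, and let $D(F)$
contain, for $i = 0, \ldots, m$, the tuples
\[
R(i,v,1) \mbox{ for each positive literal } v \mbox{ of } c_i, \quad
R(i,v,0) \mbox{ for each literal } \neg v \mbox{ of } c_i .
\]
Here numbers and names of variables are taken as domain constants. The
clause $c_0$ makes every C-repair display a value for $z$.

\begin{lemma}\label{lem:table} \em
For every C-repair $D'$ of $D(F)$ wrt $\IC_0$, there is an optimal
assignment $\tau$ for $F$ such that $R(0,z,1) \in D'$ iff $\tau(z) = 1$.
\boxtheorem
\end{lemma}
From Proposition \ref{prop:memb} and the reduction $w \mapsto D(F_w)$, we
obtain

\begin{theorem}\label{teo:main} \em
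Under the C-repair semantics, CQA for denial constraints and ground atomic
queries is $\PNPlog$-complete in data complexity. Hardness holds for the
two FDs in $\IC_0$ and the query $R(0,z,1)$. \boxtheorem
\end{theorem}
This is \cite[Theorem 1]{lb-2006}, together with a lower bound that matches
the upper bound given there for FDs \cite[Corollary 1]{lb-2006}. Since
Proposition \ref{prop:memb} allows any first-order query, the version for
conjunctions of ground literals \cite[Theorem 4]{lb-ext} is covered too.

The reduction in \cite{lb-2006} uses a single denial constraint without
comparisons. The theorem does not require this, but it is easily recovered
with the encoding of \cite[Proposition 2]{lb-2006}, in which two copies of
each edge turn out to be enough.

\begin{corollary}\label{cor:single} \em
Under the C-repair semantics, CQA is $\PNPlog$-complete for the single
constraint $\forall u \forall v \forall j \neg (V(u) \land V(v) \land
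E(u,v,j))$ and the query $V(q)$, where $q$ is a constant. \boxtheorem
\end{corollary}

\section{Conclusions}

We have proved the $\PNPlog$-completeness of CQA for denial constraints and
ground atomic queries under the C-repair semantics directly from the
definition of the class. The proof also explains why this class appears.
Minimizing a sum of independent costs minimizes each of them, so a single
C-repair answers polynomially many satisfiability questions at once.

In the databases $D(F_w)$, the query tuple belongs either to all the
C-repairs or to none. The same reduction therefore shows that it is
$\PNPlog$-hard to decide whether this tuple belongs to {\em some} C-repair,
with no need for the translations between the two problems in
\cite[Lemmas 1 and 2]{lb-2006}. We have not considered the separate results
of \cite{lb-2006} on incremental CQA and on attribute-based repairs.

\section{Appendix: Proofs}

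\defproof{Proposition \ref{prop:memb}}{The question ``does $D$ have a
consistent subset with at least $s$ tuples?'' is in $\NP$. It stays in
$\NP$ if the subset is also required to falsify $Q[\bar{t}]$. Binary search
with the first question finds the size of the C-repairs in $O(\log |D|)$
calls. With $s$ equal to this size, the answer to the second question is
{\em no} iff $Q[\bar{t}]$ holds in every C-repair.}

\defproof{Lemma \ref{lem:test}}{If $y$ is false, the cost is exactly $1$.
If $y$ is true, the cost is twice the number of falsified clauses of
$\varphi$. This can be made $0$ when $\varphi$ is satisfiable, and is at
least $2$ when it is not.}

\defproof{Lemma \ref{lem:machine}}{The tree has depth $O(\log |w|)$, and
hence polynomially many nodes. Each is found by simulating the machine with
the answers on the path to it. So $F_w$ is computable in polynomial time.

Any values of the $y_p$, read as answers, lead from the root to exactly one
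leaf. The clauses of all the other leaves have a false antecedent. Hence
the leaf clauses are all true iff $z$ equals the verdict of the leaf
reached.

The formulas $T(\varphi_p,y_p)$ share no variables and do not contain $z$.
We can therefore choose an optimal assignment for each of them, and then
set $z$ so that all the leaf clauses are true. This minimizes the costs of
all the parts of $F_w$ simultaneously, so every optimal assignment for
$F_w$ must do the same. In such an assignment, each $y_p$ is the correct
answer to the call at $p$, by Lemma \ref{lem:test}. The leaf reached is
thus that of the actual run on $w$, and $z$ equals its verdict.}

\defproof{Lemma \ref{lem:table}}{Let $s(\tau)$ be the number of clauses
among $c_0, \ldots, c_m$ that an assignment $\tau$ satisfies, and let $s^*$
be its maximum. Since $c_0$ is always true, $\tau$ is optimal for $F$ iff
$s(\tau) = s^*$. Choosing one true literal from each clause satisfied by an
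optimal assignment gives a consistent subset of $D(F)$ with $s^*$ tuples.

Now let $D'$ be a C-repair. By $B \rightarrow C$, there is an assignment
$\tau$ with $\tau(v) = b$ for all $R(i,v,b) \in D'$. By the two FDs, $D'$
has at most one tuple for each $i$, and if it has one, then $\tau$
satisfies $c_i$. Therefore
\[
s^* \leq |D'| \leq s(\tau) \leq s^* .
\]
So $\tau$ is optimal, and $D'$ has exactly one tuple for each clause that
$\tau$ satisfies. For $c_0$, this tuple is $R(0,z,\tau(z))$.}

\defproof{Theorem \ref{teo:main}}{Proposition \ref{prop:memb} gives the
upper bound. For any $L \in \PNPlog$, the map $w \mapsto D(F_w)$ is
computable in polynomial time. By Lemmas \ref{lem:machine} and
\ref{lem:table}, $R(0,z,1)$ belongs to every C-repair of $D(F_w)$ if
$w \in L$, and to none if $w \notin L$. As a C-repair always exists, this
reduces $L$ to CQA for $\IC_0$ and $R(0,z,1)$.}

\defproof{Corollary \ref{cor:single}}{The upper bound is again Proposition
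\ref{prop:memb}. For hardness, name the tuples of $D(F_w)$ by distinct
constants, with $q$ naming $R(0,z,1)$. Let $D^+$ contain $V(t)$ for each
tuple $t$, and $E(t,t',1)$, $E(t,t',2)$ for each pair of tuples $t,t'$ that
violates $\IC_0$.

Suppose a C-repair of $D^+$ omits some $E(t,t',j) \in D^+$. Since this tuple
cannot be added, the repair contains $V(t)$ and $V(t')$, and so it omits
both $E(t,t',1)$ and $E(t,t',2)$. Exchanging $V(t)$ for these two tuples
gives a larger consistent subset, a contradiction. Hence C-repairs keep all
the $E$-tuples. A subset of $D^+$ with all the $E$-tuples is consistent iff
the tuples named in its relation $V$ satisfy $\IC_0$. The C-repairs of
$D^+$ therefore name exactly the C-repairs of $D(F_w)$, and $V(q)$ belongs
to all of them iff $w \in L$.}

\end{document}
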